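# Batch Normalization Is Indispensable: An Exponential Separation and the Exact Learning Power of Normalization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers are believed to help both training and generalization, and it has been argued that the benefit is exponential in their number. Yet networks without them often do equally well in practice. This leaves open whether normalization can ever achieve something that no other architecture or initialization can.

We answer this question for gradient descent with large batches and limited precision. A two-layer ReLU network with one Batch Normalization (BN) layer, Gaussian initial weights and constant step sizes learns a certain family of tasks in polynomial time. On the same family, *every model that processes examples separately needs exponential resources*. This includes all unnormalized networks and all networks with layer, group, instance or RMS normalization. We then identify the gain exactly: *gradient descent with BN is polynomially equivalent to statistical query learning with unlabeled examples*. One normalized unit already has this power, and no number of normalization layers has more.

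**Keywords:** Normalization, Gradient descent, Statistical queries, Unlabeled data, Iteration complexity

## 1. Introduction

Most modern networks contain normalizers, such as BN (Ioffe and Szegedy, 2015) or Layer Normalization (LN; Ba et al., 2016). Theory has mostly studied them by comparing one architecture with and without normalization. Recently, Than (2025) bounded the Lipschitz constant of a normalized network by a product of weight norms and inverse standard deviations. That work argues from this bound that BN, LN and their relatives improve iteration complexity and generalization exponentially in the number of normalization layers.

A comparison within one architecture cannot show that normalization is needed, since a rescaled or redesigned network might do equally well. Such networks have repeatedly been found in practice (Zhang et al., 2019; Shao et al., 2020; Brock et al., 2021). We therefore ask:

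> *Can normalization make gradient descent exponentially faster than it is on every network without normalization? If so, which normalizers can, and what exactly do they add?*

We work in the model of Abbe et al. (2021), in which gradients are averaged over a batch and have limited precision. They proved that large-batch training in this model is equivalent to learning from statistical queries (SQ). Their theorem concerns models whose output on one example ignores the rest of the batch. BN does not have this property, and we show that this changes what can be learned.

Our contributions are the following.

- *An exponential separation for a standard network.* A two-layer BN network learns a family of tasks in polynomial time (Theorem 7). Both weight layers are trained together, with constant step sizes, and the network is tested with frozen statistics. Every per-example model, of any depth and with any initialization, loss or optimizer, needs exponential resources on this family (Theorem 5).
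- *A limit on all normalizers.* Large-batch training of any model that shares inputs across a batch can be simulated with statistical queries and unlabeled examples (Theorem 10).
- *A matching converse.* A model with a single BN unit can simulate every such algorithm (Theorem 11). Thus the first BN unit can give an exponential gain, while all further normalizers together give at most a polynomial one.

*Organization.* Section 2 reviews related work and fixes notation, and Section 3 defines the training model. Section 4 presents the separation and Section 5 the characterization. Section 6 concludes. Proofs are in the appendices.

## 2. Related work and notations

### 2.1 Further related work

*Optimization aspect.* Santurkar et al. (2018) studied how BN smooths the loss. Arora et al. (2019) showed that scale invariance tunes the effective step size, an effect that we also use. Kohler et al. (2019) proved fast convergence for simple models with Gaussian inputs. None of these results gives a lower bound against all networks without BN, and we know of no earlier separation of that kind.

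*Capacity aspect.* In contrast to the reduction argued by Than (2025), Soleymani et al. (2026) showed that Lipschitz constants of BN networks can grow exponentially with depth. Our separation does not come from capacity in either direction (Remark 9).

*Information aspect.* BN is known empirically to leak information within a batch (Wu and Johnson, 2021) and to amplify memorization of outliers (Doan et al., 2026). Normalizers can also pass messages across spatial positions (Pfrommer et al., 2025). We determine how much learning power sharing within a batch provides.

*Learnability aspect.* The closest works are Abbe and Sandon (2020) and Abbe et al. (2021), which treat per-example models. Blum et al. (2003) and Feldman and Ghazi (2017) studied queries on tuples of examples. The latter showed that such queries can be exponentially stronger than ordinary ones when the input distribution is unknown. Their queries are freely designed and may combine several labels, whereas the forward pass of BN sees no label. Cornacchia et al. (2026) obtained an advantage from a pairwise loss on temporally correlated data. Our data are i.i.d. and our loss is the square loss.

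### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|v|$ for the Hamming weight of $v\in\mathbb F_2^n$, and $\mathbf 1$ for the all-ones word. The map $\mathrm{clip}$ truncates each coordinate to $[-1,1]$. Labels lie in $\{0,1\}$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to the norm. Implied constants are absolute, and limits are taken as $n\to\infty$.

## 3. Training with normalizers

**Definition 1 (Model).** A model with $p$ parameters maps $\theta\in\mathbb R^p$ and a batch of inputs $X=(x_1,\dots,x_b)$ to outputs $f_1,\dots,f_b$, which are differentiable in $\theta$ almost everywhere. It is *per-example* if $f_i=f(\theta,x_i)$ for some function $f$.

Networks with layer, group, instance or RMS normalization are per-example. A BN unit is not. It replaces the values $u_1,\dots,u_b$ by

$$\mathsf{BN}(u)_i=\frac{u_i-\hat\mu}{\sqrt{\hat\sigma^2+\epsilon}},$$

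where $\hat\mu$ and $\hat\sigma^2$ are their empirical mean and variance. As usual, gradients pass through both statistics.

**Definition 2 (Training).** Each of $T$ steps draws $b$ fresh examples from the data distribution $P$ and forms

$$\bar g=\frac1b\sum_{i=1}^b\mathrm{clip}\big(\nabla_\theta\,\ell(f_i,y_i)\big).$$

A *valid rounding* at precision $\rho\le1$ is a vector $g\in\rho\mathbb Z^p$ with $\|g-\bar g\|_\infty\le3\rho/4$. The parameters move along $-g$, with one step size per layer. After training, the BN statistics are frozen at their values on one more unlabeled batch, and the prediction is $1\{f(x)>1/2\}$. A learning guarantee must hold for all valid roundings.

For per-example models this is the setting of Abbe et al. (2021). Our positive results use the loss $\ell(f,y)=\frac12(f-y)^2$, and our negative results allow any loss.

With $n$ denoting the size of the problem, we call $b\rho^2\ge n$ the *large-batch regime*. Some such restriction is necessary. When $b\rho<1/8$, suitably designed per-example models simulate every sample-based algorithm (Abbe et al., 2021, Theorem 1a), so no separation from all of them is possible.

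## 4. The exponential benefit of Batch Normalization

### 4.1 A family of tasks

Let $n\ge30$ with $n\equiv2\pmod4$. Let $V\subset\mathbb F_2^n$ be a self-dual code, that is, $V=V^\perp$. Its words have even weight and overlap pairwise in an even number of positions. Hence $\chi(v)=(-1)^{|v|/2}$ is a character of $V$. It is nontrivial, since $\mathbf 1\in V$ and $\chi(\mathbf 1)=-1$.

The *shadow* of $V$ (Conway and Sloane, 1990) is

$$S(V)=\{s:(-1)^{s\cdot v}=\chi(v)\text{ for all }v\in V\}.$$

Call $V$ *regular* if neither $V$ nor $S(V)$ contains a word of weight 1 or 2.

**Definition 3 (Hidden code family).** Fix $d\ge n$ and the law of a positive scalar $r$. A member of the family $\mathcal P$ is specified by a regular $V$ and an even-weight word $v_0$. To generate an example, draw $r$, a uniform $v\in V$ and $\xi\sim\mathcal N(0,I_{d-n})$ independently, and set

$$z=(-1)^{v_0+v}\in\{\pm1\}^n,\qquad x=(rz,\xi),\qquad y=\frac{1-\chi(v)}2 .$$

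Two examples have the same label exactly when the Hamming distance between their vectors $z$ is divisible by 4. So one stored input determines the classifier up to a global flip. Averages, however, reveal almost nothing. Let $P_0$ be the reference distribution in which $v_0+v$ is replaced by a uniform even-weight word and $y$ by an independent fair coin.

**Lemma 4.** Every $P\in\mathcal P$ satisfies

$$\mathbb Ey=\tfrac12,\qquad \mathbb E[z\mid y]=0,\qquad \mathbb E[zz^\top\mid y]=I. \tag{1}$$

Moreover, for every function $\phi(x,y)\in[-1,1]$, the average of $(\mathbb E_P\phi-\mathbb E_{P_0}\phi)^2$ over a uniform choice of $(V,v_0)$ is at most $8\cdot2^{-n/2}$.

### 4.2 Per-example models fail

The next theorem and Lemma 4 are proved in Appendix A.

**Theorem 5 (Lower bound).** Consider any per-example model with $p$ parameters, any loss, any initialization, and any update rule that sees the data only through $T$ gradients. On a uniformly chosen member of $\mathcal P$, its expected test error is at least $\frac12-2^{1-n/4}-\delta$ in each of the following cases.

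1. The gradients undergo a suitable valid rounding, and $\delta=Tp\,\big(512\cdot2^{-n/2}\rho^{-2}+2e^{-b\rho^2/128}\big)$.
2. Rounding is replaced by independent $\mathcal N(0,\rho^2I)$ noise, and $\delta=\frac1{2\rho}\sqrt{Tp\,(b^{-1}+8\cdot2^{-n/2})}$.

### 4.3 One BN layer succeeds

**Definition 6 (Two-layer BN network).** Let

$$f_i=\frac1N\sum_{j=1}^Na_j\,\mathrm{ReLU}\big(\mathsf{BN}(w_j\cdot x)_i+\beta_j\big).$$

Initialize independently $w_j\sim\mathcal N(0,I_d/d)$, $\beta_j\sim\mathcal N(0,1)$, and $a_j$ uniform on $\{\pm\alpha\}$. The shifts $\beta_j$ stay fixed. All $w_j$ and $a_j$ are updated at every step, with constant step sizes $\eta_w$ and $\eta_a$.

We now specify the law of $r$. With probability $6/b$ an example is an *outlier* and has $r=\sqrt{\kappa b}$. Otherwise it is *ordinary* and has $r=1$. We take $\kappa$ small, so the outliers change the covariance of $x$ by only $O(\kappa)$.

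**Theorem 7 (Upper bound).** There are parameters $N,d,T,\kappa,\alpha,\eta_w,\eta_a,\rho_0$, each between $n^{-C}$ and $n^C$ for an absolute constant $C$, such that the following holds for all large $n$.

Let $\rho_0^{-2}\le b\le2^n$, $0\le\epsilon\le\rho_0$ and $P\in\mathcal P$. With probability at least $0.99$, the network of Definition 6 has test error at most $0.01$ after $T$ steps. This holds simultaneously for all gradient errors of size at most $\rho_0$ per coordinate. It also holds without clipping, and with population statistics at test time.

The proof appears in Appendix B. Together with Theorem 5, it gives our main separation.

**Corollary 8 (Separation).** Let $b=\lceil n\rho_0^{-2}\rceil$. The two-layer BN network learns every member of $\mathcal P$ in the large-batch regime, with polynomially many parameters, steps and examples. A per-example model trained in the large-batch regime, at any precision $\rho\ge2^{-n/8}$, needs $Tp\ge e^{\Omega(n)}$ to guarantee expected error $0.4$ on the same family.

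**Remark 9.** These results have several implications.

- *The variance carries the signal.* Differentiating $1/\hat\sigma$ puts the vector $\hat\Sigma w_j$ into the gradient of every active example, where $\hat\Sigma$ is the batch covariance. Scale invariance cancels the isotropic part, and what remains points along the outliers of the batch. Averaging does not dilute this term, because the examples share it. One step therefore stores an outlier in the weights, without using its label.
- *The gain is not capacity control.* By (1), all members of $\mathcal P$ have the same mean and covariance. Normalizing with these population values gives the same test-time functions and the same Lipschitz constants. But that network is per-example, so Theorem 5 applies to it.
- *Adversarial rounding is not essential.* Take $b=2^n$ and Gaussian gradient noise of standard deviation $\rho_0/n$. The BN network still needs only polynomially many steps, while part 2 of Theorem 5 forces $Tp\ge e^{\Omega(n)}$.

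## 5. The exact power of normalization

A *statistical query* of tolerance $\gamma$ specifies a function $\phi(x,y)\in[-1,1]$ and receives $\mathbb E_P\phi$ up to an arbitrary error of size $\gamma$ (Kearns, 1998). An *SQ+U algorithm* may also draw unlabeled examples. Both theorems of this section are proved in Appendix C.

### 5.1 A limit on all normalizers

The usual reduction from gradient descent to SQ uses the concentration of the batch gradient around its mean. This fails for BN, as Theorem 7 shows. Nevertheless, the *labels* of a batch can be replaced by predictions learned from queries.

**Theorem 10 (Simulation of any model).** Let $\delta\in(0,1)$ and $Q=4Tp/\delta$. Let $k\ge2$ be an even integer with $b\rho^2\ge32ek\,Q^{2/k}$, and put $\gamma=(\rho/8)^k/(4Q)$.

For every model and loss, there is an SQ+U algorithm with tolerance $\gamma$, using $\mathrm{poly}(b,1/\gamma)$ queries and unlabeled examples, that has the following property. For every $P$, with probability at least $1-\delta$, it produces a valid training run on i.i.d. batches from $P$.

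In the large-batch regime with polynomial resources, a constant $k$ satisfies the hypothesis. The simulation is then polynomial.

### 5.2 One normalized unit is enough

**Theorem 11 (Converse).** Let $\rho\le1/8$ and $\epsilon>0$. Suppose that an SQ+U algorithm on inputs in $\{0,1\}^n$ uses $U$ unlabeled examples and $J\ge1$ queries of tolerance $4\rho$. If $b\rho^2\ge32\ln(8J/\delta)$, there is a model with the following properties.

- Its only dependence across examples is through one BN unit.
- It has $\mathrm{poly}(U,J,b,n,1/\delta)$ parameters, apart from those storing the algorithm's random bits.
- With probability at least $1-\delta$, training it for $U+2J$ steps reproduces a valid run of the algorithm, for all valid roundings.

Call a sequence of families of distributions on $\{0,1\}^n\times\{0,1\}$ *learnable* if every inverse-polynomial expected error is attainable with polynomial resources. The resources are $p,T,b,1/\rho$ for gradient descent. For the other methods they are the numbers of queries, examples and random bits, and the inverse tolerance. Let $\mathsf{GD}[\cdot]$ denote learnability in the large-batch regime, and $\mathsf{PAC}$ learnability from labeled examples.

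**Corollary 12 (Characterization).**

$$\mathsf{SQ}=\mathsf{GD}[\text{per-example}]\ \subsetneq\ \mathsf{GD}[\text{one BN unit}]=\mathsf{GD}[\text{all models}]=\mathsf{SQ{+}U}\ \subsetneq\ \mathsf{PAC}.$$

The first equality is due to Abbe et al. (2021). The other two follow from Theorems 10 and 11.

For the first strict inclusion, take $d=n$ and $r=1$ in Definition 3. One unlabeled example and one query of tolerance $1/2$ learn this family exactly. By Theorem 11, three steps with $\rho=1/8$ and $b=64n$ then suffice, while Theorem 5 gives a lower bound exponential in the input dimension.

For the last strict inclusion, take parities under the uniform distribution. They are PAC learnable but not SQ learnable (Kearns, 1998), and the learner can generate the unlabeled examples itself.

**Remark 13.** The characterization shows where an exponential benefit can arise.

- *It does not accumulate over layers.* Arbitrarily many normalization layers can be replaced by one BN unit in another model, at polynomial cost.
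- *It requires an unknown input distribution.* If that distribution is known, as with Gaussian inputs, unlabeled examples are free. Superpolynomial SQ lower bounds for such problems therefore hold for BN networks as well.

## 6. Conclusion

In the large-batch regime, Batch Normalization can make gradient descent exponentially more efficient than it is on any per-example model. What it adds is exactly access to unlabeled examples. A randomly initialized two-layer network already uses this access, through the derivative of the batch variance.

Our results have limitations. The family in Theorem 7 is constructed for the purpose, and its outlier rate is matched to the batch size. The polynomials have very large degree, so the lower bound in Corollary 8 is exponential in a small power of $d$. The model in Theorem 11 is hand-designed. Finally, Corollary 12 compares the best models of each kind under one-pass training. It does not exclude that LN, or additional BN layers, greatly help a fixed architecture.

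## Appendix A. The hidden code family

**Proof of Lemma 4.** Let $\mathcal E$ be the group of even-weight words. Its characters are $\psi_s(u)=(-1)^{s\cdot u}$, with $s$ taken modulo $\mathbf 1$. Averaging over $v\in V$ gives

$$\mathbb E\,\psi_s(v_0+v)=\psi_s(v_0)1\{s\in V\},\qquad \mathbb E\,\chi(v)\psi_s(v_0+v)=\psi_s(v_0)1\{s\in S(V)\}. \tag{2}$$

For regular $V$, the cases $|s|\le2$ give (1).

Now let $V$ be uniform among all self-dual codes. These correspond to the Lagrangian subspaces of the symplectic space $\mathcal E/\{0,\mathbf 1\}$. The symplectic group permutes these subspaces and is transitive on nonzero vectors. Hence each $s\in\mathcal E\setminus\{0,\mathbf 1\}$ lies in $V$ with the same probability

$$\pi=\frac{2^{n/2}-2}{2^{n-1}-2}\le2\cdot2^{-n/2}.$$

For any $s$, the sum $\sum_{v\in\mathcal E}(-1)^{|v|/2+s\cdot v}$ is the real part of $\prod_{l=1}^n(1+(-1)^{s_l}\mathrm i)$. Its modulus is therefore at most $2^{n/2}$. Treating $v=0$ and $v=\mathbf 1$ separately,

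$$\Pr[s\in S(V)]=2^{-n/2}\,\mathbb E\sum_{v\in V}(-1)^{|v|/2+s\cdot v}\le2^{-n/2}(2+\pi2^{n/2})\le4\cdot2^{-n/2}.$$

In particular, $V$ is regular with probability at least $1-6n^22^{-n/2}\ge1/2$.

After averaging over $r$ and $\xi$, write $\phi=\phi_0(u)+(1-2y)\phi_1(u)$, where $z=(-1)^u$. Then $\phi_0^2+\phi_1^2\le1$. The sets $V$ and $S(V)$ are disjoint because $\chi$ is nontrivial. By (2), the mean of $(\mathbb E_P\phi-\mathbb E_{P_0}\phi)^2$ over $v_0$ equals

$$\sum_{s\ne0}\hat\phi_0(s)^21\{s\in V\}+\sum_s\hat\phi_1(s)^21\{s\in S(V)\}.$$

By Parseval's identity, its mean over $V$ is at most $4\cdot2^{-n/2}$. Conditioning on regularity at most doubles this. ∎

**Proof of Theorem 5.** We use the standard comparison with a run that ignores the data; for part 2 see Abbe and Sandon (2020). Fix the learner's randomness. Let $g_0(\theta)$ be the mean clipped gradient under $P_0$. The reference run uses the grid point nearest to $g_0$ in part 1, and $g_0$ plus the Gaussian noise in part 2.

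The reference classifier $h$ is independent of $P$. Lemma 4, applied to $\phi=(1-2y)(1-2h(x))$, shows that its expected error is at least $\frac12-2^{1-n/4}$. It remains to couple the two runs so that they differ with probability at most $\delta$.

In part 1, the reference gradient is a valid rounding whenever $\|\bar g-g_0\|_\infty\le\rho/4$. Consider one coordinate at one step of the reference run. By Lemma 4, its mean under $P$ differs from $g_0$ by more than $\rho/8$ with probability at most $512\cdot2^{-n/2}\rho^{-2}$. By Hoeffding's inequality, the batch average differs from that mean by more than $\rho/8$ with probability at most $2e^{-b\rho^2/128}$. A union bound over the $Tp$ coordinates proves part 1.

In part 2, the chain rule and convexity bound the KL divergence from the reference run to the true run by $\sum_t\mathbb E\|\bar g-g_0\|^2/(2\rho^2)$. The expectation is taken along the reference run. By Lemma 4, the average of this bound over $P$ is at most $Tp(b^{-1}+8\cdot2^{-n/2})/(2\rho^2)$. Pinsker's and Jensen's inequalities complete the proof. ∎

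## Appendix B. The two-layer BN network

This appendix proves Theorem 7. We follow the pattern of Daniely and Malach (2020): one step creates the features, and the remaining dynamics is nearly convex. Here scale invariance separates the two phases, so no step size schedule is needed.

### B.1 Parameters and typical events

Set

$$N=n^{41},\quad\kappa=N^{-4},\quad d=N^{24},\quad\alpha=d^{-3},\quad\rho_0=d^{-9},$$
$$\eta_w=d^{12},\quad\eta_a=\frac N{4n},\quad T=4n^4N+1 .$$

Thus $d^{18}\le b\le2^n$. We regard $z$ as a vector in $\mathbb R^d$ by padding it with zeros, and write $x^\circ=(z,\xi)$. By (1), $x^\circ$ has mean zero and covariance $I$. Weights without a time superscript are initial weights.

Let $m$ be the number of outliers in the first batch. Then $1\le m\le20$ with probability at least $1-e^{-6}-6^{21}/21!>0.997$. Assume this from now on. Let $k_1,\dots,k_m$ be the vectors $z$ of these outliers, and put $A=\sum_lk_lk_l^\top$.

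Every further event used below has probability $1-o(1)$. Each depends only on the initialization and the batches, and not on the gradient errors.

**(E1)** The matrix $(k_l\cdot k_{l'}/n)_{l,l'}$ has eigenvalues in $[1/2,2]$.

This follows from $\mathbb E(k_l\cdot k_{l'})^2=n$ for $l\ne l'$.

**(E2)** Split $w_j=(w_{j,z},w_{j,\xi})$ into its first $n$ and last $d-n$ coordinates. For every $j$,

$$\|w_j\|\in[0.99,1.01],\quad\|w_{j,z}\|^2\le2n/d,\quad\beta_j^2\le3\ln N,\quad\|Aw_j\|\ge N^{-13}.$$

The first three statements are Gaussian tail bounds. For the last, $\|Aw_j\|\ge|Ak_1\cdot w_j|/\sqrt n$. Since $\|Ak_1\|\ge n^{3/2}$, the right side is the modulus of a Gaussian with standard deviation at least $n/\sqrt d$. It falls below $N^{-13}$ with probability at most $1/(nN)$.

**(E3)** Each of the $T+1$ batches has at most $n$ outliers, and all its examples satisfy $\|x_i^\circ\|\le2\sqrt d$. Its mean and covariance satisfy

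$$\|\hat\mu\|\le d^{-7},\qquad\Big\|\hat\Sigma-I-\kappa\sum_{\text{outliers}}z_iz_i^\top\Big\|\le d^{-7}.$$

The first two statements fail with probability at most $6^n/n!$ and $be^{-\Omega(d)}$ per batch. Next, $\mathbb E\|\hat\mu\|^2\le2d/b$ and $\mathbb E\|\frac1b\sum_ix_i^\circ x_i^{\circ\top}-I\|_F^2\le3d^2/b$. Replacing $x_i^\circ$ by $x_i$ for one outlier adds $\kappa z_iz_i^\top+O(d/\sqrt b)$ to the second moment. Markov's inequality and a union bound give (E3). In particular, $\|\hat\Sigma-I\|\le2\kappa n^2$.

For a neuron with current weight $w$, put $\hat s^2=w^\top\hat\Sigma w+\epsilon$. Write $u_i=w\cdot(x_i-\hat\mu)/\hat s$ and $h_i=\mathrm{ReLU}(u_i+\beta)$. Then

$$\nabla_wu_i=\hat\Pi(x_i-\hat\mu)/\hat s,\qquad\hat\Pi=I-\hat\Sigma ww^\top/\hat s^2 .$$

Since $\frac1b\sum_iu_i^2\le1$, events (E2) and (E3) give, for every $w\ne0$,

$$\frac1b\sum_ih_i^2\le n,\quad|u_i|\le2\|x_i-\hat\mu\|,\quad\|\nabla_wu_i\|\le\frac{3\|x_i-\hat\mu\|}{\|w\|},\quad\frac1b\sum_i\|x_i-\hat\mu\|^2\le2d. \tag{3}$$

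### B.2 The gradient points along the outliers

Fix $j$ and write $w=w_j$, $\beta=\beta_j$. Define

$$\Sigma_1=I+\kappa A,\qquad s^2=w^\top\Sigma_1w,\qquad\Pi=I-\Sigma_1ww^\top/s^2,$$
$$M=\mathbb E\big[y\,1\{w\cdot x^\circ>-s\beta\}\,x^\circ\big],\qquad\Gamma_j=\Pi M/s,$$

where the expectation is over a fresh example.

**Lemma 14.** Under (E2), $\Gamma_j=-\lambda_jAw_j+O(n^2/d)$ for some $\lambda_j\ge N^{-6}$.

*Proof.* Let $H(t)=\Phi((t+s\beta)/\|w_\xi\|)$, where $\Phi$ is the standard Gaussian distribution function. Then $|H''|\le1$. Integrating over $\xi$ gives

$$M=\big(\mathbb E[yH(w_z\cdot z)z],\ \nu w_\xi\big),\qquad\nu=\mathbb E[yH'(w_z\cdot z)].$$

By Taylor's formula and (1), the first block is $\frac12H'(0)w_z+O(\sqrt n\|w_z\|^2)$, and $\nu=\frac12H'(0)+O(\|w_z\|)$. Hence $M=\nu w+O(n^2/d)$.

We have $w^\top Aw=O(n^2/d)$ and $|w_z\cdot z|=O(n/\sqrt d)$, so $s/\|w_\xi\|=1+o(1)$. Together with $\beta^2\le3\ln N$, this gives $N^{-3/2-o(1)}\le\nu\le1$. Finally, $\|\Pi\|\le3$ and

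$$\Pi w=\frac{\kappa}{s^2}\Big((w^\top Aw)\,w-\|w\|^2Aw\Big).$$

The claim follows with $\lambda_j=\nu\kappa\|w\|^2/s^3$. ∎

The main term in Lemma 14 has norm at least $N^{-19}$, and the error is $O(n^2N^{-24})$. Define the unit vectors

$$\bar e_j=\mathrm{sign}(a_j)\frac{\Gamma_j}{\|\Gamma_j\|},\qquad e_j=-\mathrm{sign}(a_j)\frac{Aw_j}{\|Aw_j\|}.$$

It follows that

$$\|\Gamma_j\|\ge N^{-20},\qquad\|\bar e_j-e_j\|\le N^{-4}. \tag{4}$$

### B.3 The first step

The gradient of example $i$ with respect to $w_j$ is

$$\frac{a_j}N(f_i-y_i)\,1\{u_i+\beta>0\}\,\nabla_wu_i .$$

For an ordinary example, (3) bounds its norm by $O(\alpha\sqrt d)$, so it is not clipped. For an outlier we use only a bound on the norm, which clipping cannot increase. We estimate the batch average after dividing by $a_j/N$.

By (3), $\frac1b\sum_if_i^2\le\alpha^2n$. By Cauchy–Schwarz, the terms containing $f_i$ contribute $O(\alpha\sqrt{nd})=O(d^{-2})$. The outliers have $\|x_i\|\le\sqrt b$, so their remaining terms contribute $O(b^{-1/2})$. What is left is

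$$-\frac1b\sum_{i\text{ ordinary}}y_i\,1\{w\cdot x_i>w\cdot\hat\mu-\hat s\beta\}\,\hat\Pi(x_i-\hat\mu)/\hat s .$$

By (E3), $\hat s=s+O(d^{-7})$ and $\hat\Pi=\Pi+O(d^{-7})$, and the threshold is within $d^{-6}$ of $-s\beta$.

Given the initialization and the outliers, the ordinary examples are i.i.d., and $w\cdot x_i$ has density at most 1. By Markov's and Chebyshev's inequalities, the following two statements hold for all $j$ with probability $1-o(1)$.

- At most a fraction $d^{-3}$ of these examples have $|w\cdot x_i+s\beta|\le d^{-6}$. Moving the threshold to $-s\beta$ therefore changes the average by $O(d^{-5/2})$.
- Their average of $y_i1\{w\cdot x_i>-s\beta\}x_i$ is within $d^{-2}$ of $M$.

So the batch gradient is $-\frac{a_j}N(\Gamma_j+O(d^{-2}))$. The gradient error has norm at most $\sqrt d\rho_0$. Both this error and the initial weight are absorbed by the remainder, which gives

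$$w_j^1=\eta_w\frac{a_j}N\big(\Gamma_j+O(d^{-2})\big).$$

Put $R_j=\eta_w\alpha\|\Gamma_j\|/N$. By (4),

$$R_j\ge d^8,\qquad w_j^1/R_j=\bar e_j+o(1/d). \tag{5}$$

Write $c^t=a^t/N$ and $\eta=1/(4nN)$. If $g_a$ is the gradient used for $a$, then $c^{t+1}=c^t-\eta Ng_a$. By (3), $\|Ng_a\|=O(\sqrt{nN})$ at the first step, so $\|c^1\|\le1$.

### B.4 The new features represent the label

Define

$$\varphi_j(z)=\mathrm{ReLU}(e_j\cdot z+\beta_j),\qquad L(c)=\tfrac12\mathbb E(c\cdot\varphi(z)-y)^2 .$$

Since $0\le\varphi_j\le2\sqrt n$, the quadratic $L$ is convex and $1/\eta$-smooth.

The variable $u(z)=k_1\cdot z/\sqrt n$ lies on the grid $(n+4\mathbb Z)/\sqrt n$ and has second moment 1. It determines the distance from $z$ to $k_1$, and hence the label. Let $\Psi$ be the piecewise linear function that equals this label at grid points with $|u|\le50$ and vanishes at all other grid points. Then

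$$\Psi(u)=\sum_\tau\psi_\tau\,\mathrm{ReLU}(u-\tau),$$

with $O(\sqrt n)$ knots $\tau\in[-51,51]$ and coefficients $|\psi_\tau|\le\sqrt n/2$.

For neuron $j$, put $\zeta_l=-\mathrm{sign}(a_j)\sqrt{d/n}\;k_l\cdot w_j$. Say that $j$ *serves* the knot $\tau$ if

$$|\beta_j+\tau|\le n^{-2},\qquad\zeta_1\in[1,2],\qquad|\zeta_l|\le n^{-2}\quad(2\le l\le m).$$

The vector $\zeta$ is Gaussian, with the matrix in (E1) as covariance. Each neuron thus serves a given knot independently with probability $\Omega(n^{-40})$. With probability $1-o(1)$ every knot is served, and no neuron can serve two knots.

The vector $e_j$ is a positive multiple of $\sum_l\zeta_lk_l$. A neuron serving $\tau$ therefore has $e_j=k_1/\sqrt n+O(n^{-2})$ and $\varphi_j=\mathrm{ReLU}(u-\tau)+O(n^{-3/2})$. Give weight $\psi_\tau$ to one serving neuron per knot, and zero to all others. The resulting vector $c^*$ satisfies $c^*\cdot\varphi=\Psi(u)+O(n^{-1/2})$. By Chebyshev's inequality,

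$$\|c^*\|=O(n^{3/4}),\qquad2L(c^*)\le\frac1{2500}+o(1).$$

Let $\tilde c^t$ be exact gradient descent on $L$ with step size $\eta$, started at $\tilde c^1=c^1$. By smoothness and convexity, $L(\tilde c^t)$ is nonincreasing and

$$\|\tilde c^{t+1}-c^*\|^2\le\|\tilde c^t-c^*\|^2-2\eta\big(L(\tilde c^{t+1})-L(c^*)\big).$$

Summing this inequality and using $\eta(T-1)=n^3$ gives

$$\max_{t\le T}\|\tilde c^t\|=O(n^{3/2}),\qquad2L(\tilde c^T)\le\frac1{2500}+o(1). \tag{6}$$

### B.5 The remaining steps

The later batches are independent of $e_j$, $\bar e_j$ and $\beta_j$. We use one more event.

**(E4)** In every later batch, $|(\bar e_j-e_j)\cdot x_i^\circ|\le2nN^{-4}$ for all $i,j$. Also, the empirical means of $\varphi\varphi^\top$ and $y\varphi$ are within $1/d$ of their expectations.

By (4), the first statement fails with probability at most $2e^{-n^2/2}$ for each pair $(i,j)$. This allows a union bound because $b\le2^n$. The second statement follows from Chebyshev's inequality.

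We prove by induction that, for $1\le t\le T$,

$$\|w_j^t/R_j-\bar e_j\|\le1/d\quad\text{for all }j,\qquad\|c^t-\tilde c^t\|\le(t-1)\,\eta\,n^3N^{-2}. \tag{7}$$

The case $t=1$ is (5). Suppose that (7) holds up to time $t$. Then $\|c^t\|\le n^2$ by (6).

*Hidden weights.* By (3) and Cauchy–Schwarz, the batch gradient for $w_j$ has norm $O(n^5\sqrt{Nd}/R_j)\le d^{-7}$. The gradient error also has norm at most $d^{-7}$. So all steps after the first, up to the present one, move $w_j$ by at most $2T\eta_wd^{-7}=o(R_j/d)$. With (5), this proves the first half of (7) at time $t+1$.

*Features.* By (7) and (E3), $\hat s/R_j=1+O(\kappa n^2)$. For an ordinary example, (E4) gives

$$w_j^t\cdot(x_i-\hat\mu)/R_j=e_j\cdot z_i+O(nN^{-4}).$$

Since $|e_j\cdot z_i|\le\sqrt n$, the activation of neuron $j$ satisfies

$$|h_{ij}-\varphi_j(z_i)|\le N^{-3}. \tag{8}$$

*Output weights.* The gradient of an ordinary example for $a_j$ is $(f_i-y_i)h_{ij}/N=O(n^3/\sqrt N)$, so it is not clipped. The difference $Ng_a-\nabla L(c^t)$ has four sources.

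- The feature error (8) contributes $O(n^{5/2}N^{-2})$.
- The sampling error contributes $O(n^2/d)$, by (E4).
- There are at most $n$ outliers. By (3), each has an activation vector of norm $O(\sqrt{N\kappa nb})$. Together they contribute $O(n^4N\kappa)=O(n^4N^{-3})$.
- The gradient error contributes at most $N^{3/2}\rho_0$.

The total is at most $n^3N^{-2}$. The map $c\mapsto c-\eta\nabla L(c)$ is nonexpansive, so the second half of (7) holds at time $t+1$.

### B.6 The test error

The statistics of the final unlabeled batch satisfy $\|\hat\mu\|\le d^{-7}$ and $\|\hat\Sigma-I\|\le2\kappa n^2$, and so do the population statistics. With probability $1-o(1)$, a test example is ordinary and obeys the per-example bounds in (E3) and (E4). Then (8) applies to it. Together with (7), this gives

$$f(x)=\tilde c^T\cdot\varphi(z)+o(1).$$

By (6) and Markov's inequality, the test error is at most

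$$\Pr\big[|\tilde c^T\cdot\varphi-y|\ge\tfrac14\big]+o(1)\le\frac{16}{2500}+o(1)<0.01 .$$

All the events used hold together with probability at least $0.997-o(1)$. This proves Theorem 7. ∎

## Appendix C. The two simulations

**Proof of Theorem 10.** We combine a moment bound with the boosting argument of Trevisan et al. (2009). Fixing all but one argument of a query on tuples is an idea also used by Blum et al. (2003) and Feldman and Ghazi (2017).

It suffices to simulate one step, at a given $\theta$, with failure probability $\delta/T$. The loss of example $i$ involves only the label $y_i$. So coordinate $j$ of its clipped gradient has the form

$$A_{ij}(X)+2y_iB_{ij}(X),$$

where $A_{ij}$ and $B_{ij}$ are known functions and $|B_{ij}|\le1$. For a predictor $q(x)\in[0,1]$, put

$$\Delta_j=\frac1b\sum_iB_{ij}(X)\,(y_i-q(x_i)).$$

The simulator draws an unlabeled batch, substitutes $q(x_i)$ for the hidden labels $y_i$, and rounds the resulting gradient to the nearest grid point. This is a valid rounding whenever $\max_j|\Delta_j|\le\rho/8$. We must find a $q$ for which this is likely.

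*Random tests.* Define a random function $\tau(x)\in[-1,1]$ as follows. Draw a uniform $j\le p$, a uniform tuple $I\in\{1,\dots,b\}^k$, and an unlabeled batch $X$. If no index occurs exactly once in $I$, set $\tau=0$. Otherwise let $i$ be the first such index, and set

$$\tau(x)=\prod_{l=1}^kB_{I_lj}\big(X\text{ with }x_i\text{ replaced by }x\big).$$

Write $\mathrm{cor}(\tau)=\mathbb E_P[(y-q(x))\tau(x)]$.

*Moment bound.* Expand $\Delta_j^k$ as an average over tuples $I$. A tuple in which no index occurs exactly once has at most $k/2$ distinct entries. The fraction of such tuples is at most

$$\binom b{k/2}\Big(\frac k{2b}\Big)^k\le\Big(\frac{ek}{2b}\Big)^{k/2}.$$

For any other tuple, condition on all examples except the $i$-th. The other residuals have modulus at most 1, so the conditional expectation has modulus at most $|\mathrm{cor}(\tau)|$. Hence

$$\frac1p\sum_j\mathbb E\Delta_j^k\le\Big(\frac{ek}{2b}\Big)^{k/2}+\mathbb E_\tau|\mathrm{cor}(\tau)|.$$

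If $\mathbb E_\tau|\mathrm{cor}(\tau)|\le4\gamma$, Markov's inequality gives

$$\Pr\big[\max_j|\Delta_j|>\rho/8\big]\le p\Big[\Big(\frac{32ek}{b\rho^2}\Big)^{k/2}+\frac1Q\Big]\le\frac{2p}Q=\frac\delta{2T}.$$

*Finding $q$.* Start from $q=1/2$. In each round, draw $R=\lceil\gamma^{-1}\ln(2T/(\delta\gamma^2))\rceil$ fresh tests and query their correlations. Stop if all answers have modulus at most $2\gamma$. Otherwise choose a test with a larger answer. Add $\pm\gamma\tau$ to $q$, using the sign of that answer, and truncate the result to $[0,1]$.

The chosen test has true correlation of the same sign and of modulus above $\gamma$. Each update therefore lowers $\mathbb E(y-q)^2$ by at least $\gamma^2$. This quantity starts at $1/4$, so there are at most $\gamma^{-2}$ rounds.

If $\Pr_\tau[|\mathrm{cor}(\tau)|>3\gamma]>\gamma$ in some round, that round stops with probability at most $e^{-\gamma R}$. Hence the final $q$ satisfies $\mathbb E_\tau|\mathrm{cor}(\tau)|\le4\gamma$, except with probability $\gamma^{-2}e^{-\gamma R}\le\delta/(2T)$.

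Since $T/\delta\le1/\gamma$, the total cost is $\mathrm{poly}(b,1/\gamma)$. The final BN statistics require only unlabeled examples. ∎

**Proof of Theorem 11.** The use of parameters as a clock and a memory follows Abbe et al. (2021). The new ingredient is the sampling step.

*Clock and memory.* Step $t$ has a clock parameter $\omega_t$ and a block of parameters $\theta_t$, all initially zero. The step size is 1. Random choices are stored in further parameters at initialization.

The model finds the first $t$ with $|\omega_t|<1/4$ and executes the formula for step $t$ given below. It reads the earlier blocks and the random choices only after rounding them to $\rho\mathbb Z$. Thus only $\omega_t$ and $\theta_t$ have nonzero gradient, and a zero gradient has no valid rounding other than zero.

In each formula, the output at $\omega_t=0$, $\theta_t=0$ is $2$ or $-1$, and $\partial f_i/\partial\omega_t=1/2$. So the clock moves by at least $1/2-3\rho/4>1/4$, which activates the next step. When all clocks have moved, the model outputs the algorithm's hypothesis.

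*Sampling steps.* Choose a random linear map $\mathsf h:\mathbb F_2^n\to\mathbb F_2^\Lambda$, where $\Lambda$ is the least nonnegative integer with $2^\Lambda\ge Ub^2/\delta$. Except with probability $\delta/2$, it separates the distinct inputs within each of the first $U$ batches.

Let $x^{(l)}$ be bit $l$ of $x$, and put $x^{(0)}=1$. For $c\in\mathbb F_2^\Lambda$, $0\le l\le n$ and $1\le r\le b$, define

$$\psi_{c,l,r}(x)=2b\,x^{(l)}1\{\mathsf h(x)=c\}-2r+1 .$$

In each of the first $U$ steps, set

$$u_i=\theta_t\cdot\psi(x_i),\qquad f_i=2+\frac{\omega_t}2+u_i-\sqrt\epsilon\,\mathsf{BN}(u)_i .$$

At $\theta_t=0$ the batch variance vanishes to second order. Hence $\nabla_{\theta_t}f_i=\frac1b\sum_{i'}\psi(x_{i'})$ for every $i$. Coordinate $(c,l,r)$ of this vector is the odd integer $2(n_{c,l}-r)+1$, where $n_{c,l}$ counts the inputs with hash $c$ and bit $l$ equal to one.

The residual $2-y_i$ is at least 1. So every clipped gradient equals $+1$ in this coordinate if $n_{c,l}\ge r$, and $-1$ otherwise. These signs survive rounding and are stored in $\theta_t$. They determine all the counts, and hence the multiset of inputs in the batch. Its element of uniformly random rank is an unlabeled example from $P$.

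*Query steps.* Given a query $\phi$, put

$$\psi^+(x)=\frac{2\phi(x,0)-\phi(x,1)}3,\qquad\psi^-(x)=\frac{\phi(x,0)-2\phi(x,1)}3 .$$

Both functions take values in $[-1,1]$, and $(2-y)\psi^+(x)-(1+y)\psi^-(x)=\phi(x,y)$. Use two steps, each with a scalar $\theta_t$, whose outputs are respectively

$$f_i=2+\tfrac12\omega_t+\tfrac12\theta_t\psi^+(x_i)\qquad\text{and}\qquad f_i=-1+\tfrac12\omega_t+\tfrac12\theta_t\psi^-(x_i).$$

No clipping occurs in these steps. By Hoeffding's inequality, each rounded gradient is within $\rho$ of the population gradient, except with probability $2e^{-b\rho^2/32}\le\delta/(4J)$. Twice the sum of the two rounded gradients then answers the query within $4\rho$. A union bound over the $2J$ query steps and the hashing event completes the proof. ∎
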